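# A Capacity Theorem for Distributed Communication with Independently Interleaved Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing coding theorems for distributed communication assume that codeword symbols are drawn independently. This paper allows arbitrary codebooks. Lack of coordination is modeled by requiring each transmitter to permute its symbols at random, independently of the others, within segments of length $L$. The receivers know all codebooks and permutations. We consider discrete memoryless networks in which each transmitter disturbs at most one unintended receiver, and each such interference is either very weak or strong. We prove that the resulting capacity region is within $O(L^{-c})$ of the single-letter Han–Kobayashi region, for a constant $c>0$, however long the codewords are. The class contains all two-user channels with very weak interference, including those on which coordinated transmitters are known to beat the Han–Kobayashi region. It also contains the system in which a receiver decodes one of $K$ users over an arbitrary discrete memoryless channel, while the other users have noiseless links to their own receivers. Finite libraries of two-layer codes approach the region with reliable collision detection.

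## I. Introduction

In the distributed communication model of Luo and Ephremides [1], as generalized by Luo [2], each transmitter picks a code from a library without telling anyone. The receiver decodes if the choices fall in an operation region, and may otherwise report a collision. An achievable region is derived in [2] for a receiver that wants one message out of many. The choice of the library is left there as an open problem, since all codes considered have i.i.d. symbols.

The available converses also prescribe the codes. Tang, Heydaryan and Luo [3] showed that the region of [2] is maximal for i.i.d. codes. Bandemer, El Gamal and Kim [4] found the optimal region of i.i.d. superposition ensembles in interference networks. Chang [5] treated random fixed-composition ensembles, and Baccelli, El Gamal and Tse [6] treated Gaussian networks with capacity-achieving codes. These results show that a better decoder does not help. They do not say whether uncoordinated transmitters can use better codes.

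Coordinated transmitters can. Lattice and coset codes gain by aligning the signals of several interferers [7], [8]. For two users, Nair, Xia and Yazdanpanah [9] showed that the Han–Kobayashi region [10] can be smaller than the capacity region. Their examples have very weak interference in the sense of Liu, Nair and Xia [11], and no single-letter capacity formula is known for that class. In these constructions the codes of different users are matched position by position, which is the kind of joint design that a distributed system lacks.

This paper removes that matching and leaves the codes otherwise unrestricted. The transmitters share segment boundaries, so they may schedule their transmissions. Inside a segment each uses its own random symbol order, as in interleave-division multiple access [12]. We assume finite alphabets, at most one disturbed receiver per transmitter, and very weak or strong interference. Under these assumptions we obtain three results. First, the capacity region tends to the Han–Kobayashi region as the segments grow, with a gap that is polynomially small in the segment length. Second, if the whole slot is one segment and each receiver hears at most one interferer, the capacity region is the Han–Kobayashi region without time sharing. Third, for the system of [2] with noiseless links for the other users, libraries of two-layer superposition codes attain the limiting rate region for every channel and every number of users.

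The main difficulty is that an achievable region needs one auxiliary variable per transmitter, independent across transmitters. The usual converse produces dependent variables, and different ones at different receivers. We combine the telescoping identity of Csiszár and Körner [13] with the pinning argument of Montanari [14] and Raghavendra and Tan [15], used for sparse random models in [16]. Together they show that the interleaver indices can serve as independent auxiliary variables. A coupling argument then shows that the variable defined at the disturbed receiver also works at the intended one. The closest earlier converse of the telescoping type is that of Liu and Goldsmith [17], for a class of two-user Z channels.

## II. Problem Formulation

Consider $K$ transmitter-receiver pairs, called users, with finite input alphabet $\mathcal X$ and finite output alphabet $\mathcal Y$. Receiver $j$ hears transmitter $j$ and a set $\mathcal J_j\not\ni j$ of other transmitters through a memoryless channel $W_j(y|x_j,x_{\mathcal J_j})$. The sets $\mathcal J_1,\dots,\mathcal J_K$ are assumed to be disjoint, and $\mathcal J$ is their union. We write $X_{-k}$ for all inputs except $X_k$. Rates are in nats unless stated otherwise.

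A time slot has $N=BL$ symbols, divided into $B$ segments of length $L$. Transmitter $k$ has a finite library of codes. Code $g_k$ is a random codebook with $\lfloor e^{Nr_k(g_k)}\rfloor$ codewords, which may have any joint distribution. Each transmitter generates its codebooks from its own random seed. The seeds are independent and are known to all receivers.

A code is **$L$-exchangeable** if its distribution is unchanged when the positions within each segment are permuted, with the same permutations applied to all codewords. The codes of [2] have this property for every $L$. Any deterministic code acquires it when followed by a uniformly random interleaver in each segment.

Let $\boldsymbol g$ be the vector of chosen code indices, which the receivers do not know. Let $\mathcal R$ be an operation region, that is, a set of such vectors. Errors are defined as in [2]. For $\boldsymbol g\in\mathcal R$, each receiver must output the message and code index of its transmitter. For $\boldsymbol g\notin\mathcal R$, it must either do so or report a collision. The region $\mathcal R$ is achievable if, for every $\boldsymbol g$, the error probability tends to zero. This probability is averaged over the seeds and maximized over the messages.

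Let $\mathcal C_L$ be the closure of the set of rate vectors $\boldsymbol r(\boldsymbol g)$, $\boldsymbol g\in\mathcal R$, over all libraries of $L$-exchangeable codes and all regions achievable as $B\to\infty$. Thus $\mathcal C_1$ is the ordinary capacity region. Define $\mathcal C_{\rm slot}$ in the same way with $B=1$ and $L=N\to\infty$.

A user $k\in\mathcal J_j$ is **very weak** if
$$I(V;Y_j|X_{-k})\le I(V;Y_k)\tag{1}$$
for every distribution $P_{VX_k}\prod_{l\ne k}P_{X_l}$. It is **strong** if
$$I(X_k;Y_j|X_j)\ge I(X_k;Y_k|X_{-k})\tag{2}$$
for every product input distribution. For two users these are the conditions of [11] and [18].

Finally, take finite random variables with distribution $P_Q\prod_kP_{U_kX_k|Q}$ and numbers $\rho_k\ge0$. For $k\notin\mathcal J$, let $U_k$ be constant and $\rho_k=0$. Write $\rho_A=\sum_{k\in A}\rho_k$. Consider the nonnegative rate vectors that satisfy
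$$r_j\le\min_{A\subseteq\mathcal J_j\cup\{j\}}\big\{\rho_A+H(Y_j|U_A,Q)\big\}-\rho_{\mathcal J_j}-H(Y_j|X_j,U_{\mathcal J_j},Q)\tag{3}$$
for every $j$ with $r_j>0$. Let $\mathcal H$ be the closure of the set of all such vectors, and let $\mathcal H_0$ be the corresponding region with $Q$ constant. Condition (3) says that, for all $S\subseteq\mathcal J_j$,
$$r_j+\rho_S\le I(X_j,U_S;Y_j|U_{\mathcal J_j\setminus S},Q),\tag{4}$$
$$r_j-\rho_j+\rho_S\le I(X_j,U_S;Y_j|U_j,U_{\mathcal J_j\setminus S},Q).\tag{5}$$
For two mutually interfering users and $\rho_k\le r_k$, these are the constraints of Chong, Motani, Garg and El Gamal [19]. Their sums give the seven inequalities of the compact description in [19] without using $\rho_k\le r_k$. Hence $\mathcal H$ is then the usual Han–Kobayashi region.

## III. Basic Channel Coding Theorems

The following theorem is the main result.

**Theorem 1.** Consider the network of Section II, and assume that every user in $\mathcal J$ is very weak or strong. There are constants $\kappa,c>0$, depending only on $K$, $|\mathcal X|$ and $|\mathcal Y|$, such that for every $L$,
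$$\mathcal H\subseteq\mathcal C_L\subseteq\mathcal H+[0,\kappa L^{-c}]^K.$$
If in addition $|\mathcal J_j|\le1$ for all $j$, then $\mathcal C_{\rm slot}=\mathcal H_0$.

Theorem 1 follows from Theorems 2 and 3 below. The channels of [9] satisfy its assumption and have $\mathcal C_1\ne\mathcal H$. On those channels, every gain over the Han–Kobayashi region therefore disappears under long independent interleavers, whatever code produced it. Combined with the evaluation of the Han–Kobayashi sum rate in [11], the theorem also shows that treating interference as noise attains the limiting sum capacity of every two-user very weak channel.

The converse holds at every finite codeword length.

**Theorem 2.** Consider the network of Section II, and assume that every user in $\mathcal J$ is very weak or strong. Let $B$ and $L$ be arbitrary. Suppose that the users have independent $L$-exchangeable codes of rates $r_k\le\log|\mathcal X|$. Suppose also that, with uniform messages and known code indices, the probability that some receiver errs is at most $\epsilon$. Then the vector with entries
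$$\big(r_k-\kappa(L^{-c}+\epsilon)\big)^+$$
belongs to $\mathcal H$, where $\kappa,c>0$ depend only on $K$, $|\mathcal X|$ and $|\mathcal Y|$. It belongs to $\mathcal H_0$ if $B=1$ and $|\mathcal J_j|\le1$ for all $j$.

Appendix A contains the proof. Because the bound does not depend on $B$, interleavers of a fixed depth limit the gain of arbitrarily long codes.

## IV. Code Libraries and Collision Detection

The region is attained by superposition codes with two layers, and collision detection costs no rate.

**Theorem 3.** For every network of Section II, $\mathcal H\subseteq\mathcal C_L$ and $\mathcal H_0\subseteq\mathcal C_{\rm slot}$. Moreover, given $n$ interior points of $\mathcal H$, there are libraries of $n$ two-layer $L$-exchangeable codes per user, and one achievable operation region, whose rate vectors are these points.

The proof, which is mostly standard, is in Appendix B.

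We now return to the system of [2], where receiver 1 hears all users and wants only the first message. The receivers of the other users are not specified there. For their rates to be meaningful, each of their messages must at least be recoverable from its own codeword. We therefore take $\mathcal J_1=\{2,\dots,K\}$ and $Y_k=X_k$ for $k\ge2$. Then (1) holds by data processing, with no condition on $W_1$.

**Theorem 4.** Consider this system with any $K$ and any channel $W_1$. As $L\to\infty$, $\mathcal C_L$ converges to the closure of the set of nonnegative rate vectors that satisfy
$$r_k\le H(X_k|Q),\qquad k\ge2,$$
$$r_1+\sum_{k\in S}r_k\le I(X_1,U_S;Y_1|U_{\mathcal J_1\setminus S},Q)+\sum_{k\in S}H(X_k|U_k,Q),\qquad S\subseteq\mathcal J_1,$$
for some distribution $P_QP_{X_1|Q}\prod_{k\ge2}P_{U_kX_k|Q}$.

To deduce this from Theorem 1, note that (3) at receiver $k\ge2$ reads $r_k\le H(X_k|Q)$ and $r_k\le\rho_k+H(X_k|U_k,Q)$. With (4), this gives the stated inequalities when $r_1>0$. When $r_1=0$, they hold with constant $U_k$. Conversely, set $\rho_k=(r_k-H(X_k|U_k,Q))^+$. Then (4) holds for every $S$ on which all $\rho_k$ are positive. It extends to all $S$ because its right side increases with $S$.

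Theorems 3 and 4 answer the library question of [2] in terms of rates. With long interleavers, no library of structured or multi-letter codes supports a rate vector that two-layer random codes cannot approach.

## V. Further Discussions

Permuting the positions of a code changes none of its single-user properties on stationary memoryless channels. Suppose that a standard certifies codes one user at a time, on the basis of such properties. It must then admit all permuted versions of each certified code. For the networks of Theorem 1, such a standard cannot guarantee any rate vector outside $\mathcal H$.

Some condition like (1) or (2) is needed, as the following example shows. Rates here are in bits. Let $X_1$ be a bit and let $X_2=(X^a,X^b,X^c)$ be three bits. Receiver 1 sees $X^a$, $X^b$ or $X_1\oplus X^c$, each with probability $1/3$. Receiver 2 sees $(X^a,X^b)$ with probability $1/3$ and $X^c$ otherwise. Both know which case occurred. Add (4) at receiver 1 for $S=\emptyset$ and $S=\{2\}$ to (5) at receiver 2. This gives $2r_1+r_2\le4/3$, which also holds on the axes, and hence on $\mathcal H$.

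Now let user 2 use superposition coding on pairs of symbols. A pair is a uniform six-bit cloud symbol plus $((a,b,t),(a,b,t'))$, where $t,t'$ are independent fair bits, $a=t\wedge t'$ and $b=t\vee t'$. This is a familiar distribution violating the Ingleton inequality [20]. Put $h=H(a)\approx0.811$, and let user 1 use an i.i.d. uniform code.

From its observations of $X^a$ and $X^b$, receiver 1 decodes clouds at rate $(9-6h)/18$ per symbol. It then decodes user 1 at rate $(4h-2)/18$. Receiver 2 decodes both layers with satellite rate $17.5/18$, since the total is below $4/3$. The scheme is unaffected by interleaving, and it attains $2r_1+r_2=4/3+I(a;b)/18>4/3$.

Our theorems do not cover transmitters that disturb several receivers. They also do not determine $\mathcal C_{\rm slot}$ when a receiver hears several interferers. In that case they give only $\mathcal H_0\subseteq\mathcal C_{\rm slot}\subseteq\mathcal H$.

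## VI. Conclusion

We proved a single-letter converse for distributed communication with arbitrary, independently interleaved codebooks. It applies to discrete memoryless networks in which each transmitter disturbs at most one receiver, with very weak or strong interference. For these networks, the Han–Kobayashi region is the limiting capacity region of transmitters that share a schedule but not a symbol order.

## Appendix

### A. Proof of Theorem 2

All constants depend only on $K$, $|\mathcal X|$ and $|\mathcal Y|$. By enlarging $\kappa$, we may assume that $L$ is large. We write $a\lesssim b$ if $a\le b+O(L^{-c}+\epsilon)$ for a constant $c>0$, and $a\approx b$ if this holds in both directions. Fix a partition of $\mathcal J$ into very weak and strong users. For $A\subseteq\mathcal J$, let $A^w$ and $A^s$ be its two parts. Bold capitals denote $B\times L$ arrays whose rows are the segments.

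**Step I: Reducing to constant composition codes**

By exchangeability, we may regard each codebook as a base codebook followed by independent uniform permutations $\pi=(\pi_{k,s})$, one for each user $k$ and row $s$. Sort the messages of each base codebook into at most $M=(L+1)^{B|\mathcal X|}$ classes according to their row types.

With probability at least $3/4$, every transmitted message lies in a class containing at least a fraction $1/(4KM)$ of that user's messages. With probability at least $1/2$, the error probability given the base codebooks and classes is at most $2\epsilon$. Fix base codebooks and classes with both properties.

Let $\mathbf C_k$ be the base codeword of a uniform message from the class of user $k$, and let $P_{k,s}$ be the type of its row $s$. The $\mathbf C_k$ and the permutations are independent, and
$$\mathbf X_k(s,t)=\mathbf C_k(s,\pi_{k,s}(t)).$$
Fano's inequality gives
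$$\tfrac1NH(\mathbf C_k)\le r_k\lesssim\tfrac1NI(\mathbf C_k;\mathbf Y_k|\pi).\tag{6}$$

We will construct a distribution $P_Q\prod_kP_{U_kX_k|Q}$ and real numbers $\rho_k\gtrsim0$ such that
$$\tfrac1NH(\mathbf Y_j|\mathbf C_j,\pi)\gtrsim\rho_{\mathcal J_j}+H(Y_j|X_j,U_{\mathcal J_j},Q),\tag{7}$$
$$\tfrac1NH(\mathbf Y_j|\pi)\lesssim\rho_A+H(Y_j|U_A,Q)\tag{8}$$
for all $j$ and all $A\subseteq(\mathcal J_j\cup\{j\})\cap\mathcal J$. After replacing $\rho_k$ by $\rho_k^+$, inequalities (6)–(8) give (3) up to $O(L^{-c}+\epsilon)$. This proves the first claim of the theorem.

Let $\overline W_{k,s}$ be the channel from $X_k$ to $Y_k$ when the other inputs are independent with distributions $P_{l,s}$. Let $\mathbf Z_k$ be obtained from $\mathbf X_k$ through these memoryless channels, with fresh noise.

**Step II: Decoupling the users**

Divide the columns into blocks of $m=\lceil L^{2/3}\rceil$ columns, leaving fewer than $m$ over. Each block extends through all $B$ rows. Reserve the first $n_0=\lceil L^{1/6}\rceil$ blocks, and call the others *active*. The active blocks contain all but a fraction $O(L^{-1/6})$ of the columns.

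For an active block $b$, the superscripts $b$, $<b$ and $>b$ refer to that block, the earlier active blocks and the later active blocks. Let $\sigma_b$ be the restriction of $\pi$ to the columns outside block $b$. For $0\le p\le n_0$, let $\Pi_p$ consist of the inputs of all users on the first $p$ blocks. For $j$ and $A$ as in (8), define the *contexts*
$$\mathsf D_{j,b}=\big(\Pi_p,\sigma_b,\mathbf C_j,\mathbf C_{\mathcal J_j^s},\mathbf Z^{<b}_{\mathcal J_j^w},\mathbf Y_j^{>b}\big),$$
$$\mathsf E_{j,A,b}=\big(\Pi_p,\sigma_b,\mathbf C_{A^s},\mathbf Z^{<b}_{A^w},\mathbf Y_j^{>b}\big).$$
For a context $\mathsf E$, put
$$\Delta(\mathsf E)=\frac1{mB}\Big[\sum_eH(X_e|\mathsf E,\pi)-H(\mathbf X^b|\mathsf E,\pi)\Big],$$
where $X_e$ ranges over the $KmB$ input symbols of block $b$. The bracket is their conditional total correlation. Total correlation cannot increase when variables are discarded, grouped, or passed through independent channels.

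**Lemma 1.** There is a $p<n_0$ such that, for all $j$ and $A$, the averages of $\Delta(\mathsf D_{j,b})$ and $\Delta(\mathsf E_{j,A,b})$ over the active blocks are $O(L^{-1/6})$.

*Proof.* Fix one context, and let $\mathsf O$ be its part other than $(\Pi_p,\sigma_b)$. Put
$$f(p)=\frac1{mB}\sum_eH(X_e|\mathsf O,\Pi_p,\pi).$$
Expand $H(\mathbf X^b|\mathsf O,\Pi_p,\pi)$ by the chain rule. In the term for $X_e$, exchange the position of each earlier symbol with the corresponding position of the same user in block $p+1$.

This composes $\pi$ with fixed transpositions. It preserves the distribution of $\pi$ and the information in $\pi$, and it does not change $\mathsf O$, $\Pi_p$ or $X_e$. The term is therefore at least $H(X_e|\mathsf O,\Pi_{p+1},\pi)$.

Hence $\Delta\le f(p)-f(p+1)$, whose average over $p<n_0$ is at most $K\log|\mathcal X|/n_0$. Average over $b$, sum over the finitely many families of contexts, and choose the best $p$. ∎

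Fix this $p$. A *belief law* is a finitely supported distribution on the set of distributions on $\mathcal X$. Given belief laws $\beta=(\beta_k)$, let the pairs $(U_k,X_k)$ be independent, with $U_k\sim\beta_k$ and with $X_k$ drawn from the distribution $U_k$. Let $Y_j$ and $Z_k$ be the outputs of $W_j$ and $\overline W_{k,s}$. We write $H_\beta$ and $I_\beta$ for the resulting single-letter quantities.

A context $\mathsf E$ determines the set $\Lambda_{k,s}$ of the $m$ coordinates that $\pi_{k,s}$ assigns to block $b$. For $\ell\in\Lambda_{k,s}$, let $\mu_k^{\mathsf E}(s,\ell)$ be the conditional distribution of $\mathbf C_k(s,\ell)$ given $\mathsf E$. Let $\beta^{\mathsf E}_{k,s}$ be the empirical distribution of these $m$ posteriors. Below, expectations include a uniform choice of the row $s$, which we suppress.

**Lemma 2.** Let $\mathsf E$ be a context for block $b$, possibly enlarged by a function of another context for that block. With errors $O(\Delta(\mathsf E)^{1/4})$,
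$$\frac{H(\mathbf Y_j^b|\mathsf E,\pi)}{mB}=\mathbb E\,H_{\beta^{\mathsf E}}(Y_j|U_1,\dots,U_K),\qquad\frac{H(\mathbf Z_S^b|\mathsf E,\pi)}{mB}=\sum_{k\in S}\mathbb E\,H_{\beta^{\mathsf E}}(Z_k|U_k)$$
for every receiver $j$ and every set $S$ of users.

*Proof.* Each block entropy is within $mB\Delta$ of the sum of the entropies of its symbols. Given $\sigma_b$, the orders inside block $b$ are uniform, and are independent of each other, of the codewords and of $\mathsf E$. Thus the conditional distribution of $\mathbf X_k(s,t)$ given $(\mathsf E,\pi)$ is $\mu_k^{\mathsf E}(s,\pi_{k,s}(t))$. Given $\mathsf E$, these $K$ distributions are independent, with laws $\beta^{\mathsf E}_{k,s}$.

The joint posterior of the $K$ inputs at a position has average divergence at most $\Delta$ from the product of its marginals. Entropy on a fixed alphabet changes by $O(\sqrt\delta)$ under a perturbation of $\ell_1$ size $\delta$. Pinsker's and Jensen's inequalities complete the proof. ∎

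The mean of $\beta^{\mathsf E}_{k,s}$ is the conditional expectation of the type of $m$ symbols sampled without replacement from row $s$. Therefore
$$\mathbb E\,\big\|\operatorname{mean}(\beta^{\mathsf E}_{k,s})-P_{k,s}\big\|_1=O(m^{-1/2}).\tag{9}$$

We will also use the telescoping identity. For arrays $\mathbf Y,\mathbf Z$ restricted to the active blocks, and under any further conditioning,
$$H(\mathbf Y)-H(\mathbf Z)=\sum_b\big[H(\mathbf Y^b|\mathbf Z^{<b},\mathbf Y^{>b})-H(\mathbf Z^b|\mathbf Z^{<b},\mathbf Y^{>b})\big].\tag{10}$$
Discarding the inactive columns or conditioning on $\Pi_p$ changes an array entropy by $O(NL^{-1/6})$.

**Step III: Comparing with memoryless channels**

Fix a user $k$, and partition the columns into at most five classes $T_i$. At each position $(s,t)$ with $t\in T_i$, record a tuple $O_i(s,t)$ of symbols of the arrays $\mathbf X,\mathbf Y,\mathbf Z$ at that position. The choice of symbols depends only on $i$. The resulting *view* of user $k$ is the array
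$$\mathbf G(s,\pi_{k,s}(t))=(i,O_i(s,t)),\qquad t\in T_i.$$
Its *memoryless version* $\mathbf G^*$ is obtained by treating the symbols $\mathbf C_k(s,\ell)$ independently. Each receives label $i$ with probability $|T_i|/L$. Then $O_i$ is drawn from its conditional distribution given $X_k=\mathbf C_k(s,\ell)$, with the other inputs independent and distributed as $P_{l,s}$.

**Lemma 3.** Let $\Theta$ be a function of $\mathbf X_k$, the channel outputs and the variables of the other users. Then $\mathbf G^*$ can be coupled with $(\mathbf C_k,\mathbf G,\Theta)$ so that $(\mathbf C_k,\mathbf G^*)$ is independent of $\Theta$ and the expected Hamming distance between $\mathbf G$ and $\mathbf G^*$ is $O(B\sqrt L)$.

*Proof.* Let $\Xi$ consist of $\Theta$ and all the arrays $\mathbf X,\mathbf Y,\mathbf Z$. It depends on $(\mathbf C_k,\pi_k)$ only through $\mathbf X_k$. The row types are fixed, so $\mathbf X_k$ is independent of $\mathbf C_k$, and hence so is $\Xi$.

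Given $(\Xi,\mathbf C_k)$, the permutations $\pi_k$ are uniform among those mapping $\mathbf C_k$ to $\mathbf X_k$. Thus $\mathbf G$ is uniform among the arrays whose joint row counts with $\mathbf C_k$ are
$$n_s(x,i,o)=\#\{t\in T_i:\mathbf X_k(s,t)=x,\ O_i(s,t)=o\}.$$
The array $\mathbf G^*$ is also uniform given $\mathbf C_k$ and its own counts $n_s^*$.

The two sets of counts have the same means. Their variances are $O(L)$, because the inputs at two positions of a row are within $O(1/L)$ of independent in total variation. Draw $n^*$ independently of $(\Xi,\mathbf C_k)$. Choose two arrays with counts $n$ and $n^*$ at distance at most $\sum_s\|n_s-n_s^*\|_1$. Apply to both the same uniform row permutations fixing $\mathbf C_k$. This is the required coupling. ∎

We need three further facts.

(a) Suppose that two arrays over a fixed alphabet have expected Hamming distance $O(B\sqrt L)$. By Fano's inequality, each has conditional entropy $O(B\sqrt L\log L)$ given the other. Exchanging them therefore changes a mutual information by $mB\cdot O(L^{-1/6}\log L)$.

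(b) Suppose that a view records $X_{-k}$ whenever it records a symbol of $\mathbf Y$. Put
$$\mathsf F=\big(\mathbf G,\pi_k,(\mathbf C_l,\pi_l,\mathbf Z_l)_{l\ne k}\big).$$
Then $\mathbf C_k-\mathbf G-\mathsf F$ is a Markov chain. Indeed, as a function of the codeword, the likelihood of $\mathsf F$ is proportional to a product of channel probabilities determined by $\mathbf G$.

(c) The less noisy and more capable orders are preserved under products of channels [13]. This follows by applying (10) symbol by symbol, with and without conditioning on the variable of interest.

**Step IV: Choosing the auxiliary variables and proving (7)**

For $k\in\mathcal J_j$, round each atom of $\beta_{k,s}^{\mathsf D_{j,b}}$ to a nearest distribution with denominator $\lceil L^{1/(2|\mathcal X|)}\rceil$. Call the resulting belief law $\theta_{k,s}$, and put $\Theta_{j,b}=(\theta_{k,s})_{k\in\mathcal J_j,\,s\le B}$. Rounding changes the single-letter entropies used below by $O(L^{-c})$. There are $O(\sqrt L)$ possible atoms, and their weights are multiples of $1/m$. Hence
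$$H(\Theta_{j,b})=O(B\sqrt L\log L)=mB\cdot O(L^{-1/6}\log L).\tag{11}$$

Let $Q=(s,Q_1,\dots,Q_K)$, where $s$ is a uniform row. Given $s$, the $Q_j$ are **independent**, and $Q_j$ is distributed as row $s$ of $\Theta_{j,b}$ for a uniform active block $b$. Given $Q$, the users are independent. User $k\in\mathcal J_j$ has the belief law specified by $Q_j$, and a user outside $\mathcal J$ has input distribution $P_{k,s}$. Define
$$\rho_k=\begin{cases}\frac1NH(\mathbf Z_k|\pi)-H(Z_k|U_k,Q),&k\text{ very weak},\\[2pt]\frac1NH(\mathbf C_k),&k\text{ strong}.\end{cases}$$

For a very weak user $k\in\mathcal J_j$, the chain rule and Lemmas 1 and 2 give
$$\tfrac1NH(\mathbf Z_k|\pi)\ge\tfrac1N\sum_bH(\mathbf Z_k^b|\mathsf D_{j,b},\pi)\approx H(Z_k|U_k,Q).$$
Thus $\rho_k\gtrsim0$ for all $k$.

For a strong user $k\in\mathcal J_j$, let $\mathbf G_1$ be its view recording $(X_j,Y_j)$ everywhere. Let $\mathbf G_2$ be its view recording $(X_{-k},Y_k)$ everywhere. Then
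$$\tfrac1NI(\mathbf C_k;\mathbf Y_j|\mathbf C_j,\pi)\ge\tfrac1NI(\mathbf C_k;\mathbf G_1)\gtrsim\tfrac1NI(\mathbf C_k;\mathbf G_2)\ge\tfrac1NI(\mathbf C_k;\mathbf Y_k|\pi)\gtrsim\rho_k.$$
The second inequality holds for the memoryless versions by (2) and (c), and transfers by Lemma 3 and (a). The third uses (b), and the last uses (6). Since the codewords are independent, it follows that
$$\tfrac1NI(\mathbf C_{\mathcal J_j^s};\mathbf Y_j|\mathbf C_j,\pi)\gtrsim\rho_{\mathcal J_j^s}.\tag{12}$$

Next apply (10) to $\mathbf Y_j$ and $\mathbf Z_{\mathcal J_j^w}$, conditioned on $(\Pi_p,\pi,\mathbf C_j,\mathbf C_{\mathcal J_j^s})$. The conditioning in the term for block $b$ is exactly $(\mathsf D_{j,b},\pi)$. In this context the beliefs of user $j$ are point masses. Lemmas 1 and 2 and (9) give
$$\tfrac1NH(\mathbf Y_j|\mathbf C_j,\mathbf C_{\mathcal J_j^s},\pi)-\tfrac1N\sum_{k\in\mathcal J_j^w}H(\mathbf Z_k|\pi)\approx H(Y_j|X_j,U_{\mathcal J_j},Q)-\sum_{k\in\mathcal J_j^w}H(Z_k|U_k,Q).$$
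Adding (12) proves (7).

**Step V: Replacing the beliefs of the interferers in (8)**

Fix $j$ and $A$. Abbreviate $\mathsf D=\mathsf D_{j,b}$, $\Theta=\Theta_{j,b}$ and $\mathsf E=(\mathsf E_{j,A,b},\Theta)$. From now on, all quantities are also averaged over the active block $b$.

Adding $\Theta$ to a context changes a block entropy by at most $H(\Theta)$, and increases $\Delta$ by at most $H(\Theta)/(mB)$. By (11), both effects are negligible. Put $\beta=\beta^{\mathsf E}$ and
$$\Psi(\beta)=H_\beta(Y_j|U_A)-\sum_{k\in A^w}H_\beta(Z_k|U_k).$$
We have $H(\mathbf Y_j|\pi)\le N\rho_{A^s}+H(\mathbf Y_j|\mathbf C_{A^s},\pi)$. Apply (10) to $\mathbf Y_j$ and $\mathbf Z_{A^w}$, conditioned on $(\Pi_p,\pi,\mathbf C_{A^s})$. Use Lemma 2, and drop the conditioning on $U_k$ for $k\notin A$. This gives
$$\tfrac1NH(\mathbf Y_j|\pi)\lesssim\rho_{A^s}+\tfrac1N\sum_{k\in A^w}H(\mathbf Z_k|\pi)+\mathbb E\,\Psi(\beta).\tag{13}$$

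Write $\theta=(\theta_{k,s})_{k\in\mathcal J_j}$. We claim that
$$\mathbb E\,\Psi(\beta)\lesssim\mathbb E\,\Psi(\beta_j,\theta).\tag{14}$$

The context $\mathsf E$ is a function of $\mathsf D$ and independent noise. Indeed, its only possible extra component is $\mathbf Z_j^{<b}$, and $\mathsf D$ determines $\mathbf X_j^{<b}$. Condition on $\mathsf E$ and $s$. For $k\in\mathcal J_j$ and $\ell$ uniform on $\Lambda_{k,s}$, set
$$U_k=\mu_k^{\mathsf E}(s,\ell),\qquad V=\mu_k^{\mathsf D}(s,\ell),\qquad X_k=\mathbf C_k(s,\ell).$$
Then $U_k-V-X_k$ is a Markov chain. The belief law of $U_k$ is $\beta_k$, and that of $V$ is $\bar\beta_k=\mathbb E[\beta_{k,s}^{\mathsf D}|\mathsf E]$. The two laws have the same mean.

Replace $\beta_k$ by $\bar\beta_k$ in $\Psi$, one user at a time, keeping the users independent. If $k\notin A$, only the mean matters, so nothing changes. If $k\in A^s$, both laws are supported on point masses, so they coincide. If $k\in A^w$, then $\Psi$ increases by
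$$I(V;Z_k|U_k)-I(V;Y_j|U_A)\ge I(V;Z_k|U_k)-I(V;Y_j|X_{-k},U_k).$$
The right side would be nonnegative by (1) if the other inputs had exactly the distributions $P_{l,s}$. Its last term is bounded and linear in the distribution of $X_{-k}$. By (9), the expected increase is therefore at least $-O(m^{-1/2})$.

Finally, $\mathsf E$ contains $\Theta$, so rounding the atoms of $\bar\beta_k$ gives exactly $\theta_{k,s}$. This proves (14).

Let $\theta_j'$ be the belief law of user $j$ under $Q$. Given $s$, it is independent of $\theta$. By the definition of $Q$,
$$\mathbb E\,\Psi(\theta'_j,\theta)=H(Y_j|U_A,Q)-\sum_{k\in A^w}H(Z_k|U_k,Q).$$
Thus (8) follows from (13) and (14) once we show that
$$\mathbb E\,\Psi(\beta_j,\theta)\lesssim\mathbb E\,\Psi(\theta_j',\theta).\tag{15}$$
If $j\notin A$, only the mean of the belief law of user $j$ matters. The same is true if $j\in A^s$, because both laws are then supported on point masses. In these cases (15) follows from (9).

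**Step VI: Replacing the belief of the desired user**

It remains to prove (15) for $j\in A^w$. Let $j'$ be the receiver with $j\in\mathcal J_{j'}$, and put $A'=A\setminus\{j\}$. By (9), we may replace $H(Z_j|U_j)$ by $H(Y_j|U_j)$ on both sides of (15). It is then enough to prove
$$\mathbb E\,I_{\beta_j,\theta}(U_{A'};Y_j|U_j)\gtrsim\mathbb E\,I_{\theta'_j,\theta}(U_{A'};Y_j|U_j).\tag{16}$$
The two sides differ in two ways. The law $\theta_j'$ comes from another receiver, and $\beta_j$ may be correlated with $\theta$ whereas $\theta'_j$ is not. We handle both by passing $\mathbf C_j$ through a test channel.

Given $\Theta$, draw independent pairs $(\tilde U_k,\tilde X_k)$ from the belief laws $\theta_{k,s}$, for every coordinate $(s,\ell)$ and every $k\in\mathcal J_j$. Draw $\tilde Y(s,\ell)$ from $W_j$ with inputs $\mathbf C_j(s,\ell)$ and $\tilde X_{\mathcal J_j}$. Let $\tilde{\mathbf U}$ be the array of the variables $\tilde U_{A'}$. Given $\Theta$, it is independent of all the original variables.

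For a view $\mathbf G$ with a designated *test* label, let $\tilde{\mathbf Y}_{\mathbf G}$ equal $\tilde Y$ on the test coordinates and a blank elsewhere. Define
$$\Gamma(\mathbf G)=\frac1{mB}\,I(\tilde{\mathbf U};\tilde{\mathbf Y}_{\mathbf G},\mathbf G\,|\,\Theta).$$

Take $\mathbf G$ to be the view of user $j$ with the following five classes:

- the first $p$ blocks, recording $X_j$;
- the active blocks before $b$, recording $Z_j$;
- the active blocks after $b$, recording $Y_j$;
- block $b$, which is the test class, recording nothing;
- the remaining columns, recording nothing.

This view is a function of $\mathsf E$. Now take an independent copy of the network and any active block $b'$. Define $\mathbf G'$ in the copy in the same way, with $b'$ in place of $b$ and with the third class recording $(X_{-j},Y_{j'})$. In $\Gamma(\mathbf G')$, the test channel acts on the codeword of the copy but still uses the original $\Theta$. We compare the two sides of (16) in three stages.

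First, sum over the test coordinates $i$, which are determined by $\mathsf E$:
$$\begin{aligned}mB\,\mathbb E\,I_{\beta_j,\theta}(U_{A'};Y_j|U_j)&=\sum_i\big[H(\tilde Y_i|\mathsf E)-H(\tilde Y_i|\tilde{\mathbf U},\mathsf E)\big]\\&\ge I(\tilde{\mathbf U};\tilde{\mathbf Y}_{\mathbf G}|\mathsf E)-mB\Delta(\mathsf E)\\&\ge mB\,\big[\Gamma(\mathbf G)-\Delta(\mathsf E)\big].\end{aligned}\tag{17}$$
For the first inequality, note that given $\tilde{\mathbf U}$ the test outputs come from independent channels applied to the symbols of user $j$ in block $b$. Their total correlation is therefore at most $mB\Delta(\mathsf E)$. The second holds because $\tilde{\mathbf U}$ is independent of $\mathsf E$ given $\Theta$.

Second, we show that
$$\Gamma(\mathbf G)\approx\Gamma(\mathbf G^*)\ge\Gamma(\mathbf G'^*)\approx\Gamma(\mathbf G').\tag{18}$$
The posterior of the interferers' codewords given $\mathsf D$ depends on $(\mathbf C_j,\pi_j)$ only through $\mathbf X_j^{>b}$. Hence $\Theta$ satisfies the hypothesis of Lemma 3 for user $j$. The two approximations follow from that lemma and (a), using the same array $\tilde Y$ for a view and its memoryless version.

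In both middle terms of (18), the codeword and the memoryless view are independent of $\Theta$. In $\mathbf G^*$, the second and third labels use the same channel $\overline W_{j,s}$. So $\Gamma(\mathbf G^*)$ depends only on their total probability, and we may divide that probability as in $\mathbf G'^*$.

The two memoryless views now differ only at the third label. There, one uses $\overline W_{j,s}$ and the other uses the channel $X_j\to(X_{-j},Y_{j'})$. By (1), the former is less noisy than the latter. Condition on $\Theta$, the labels, the test outputs and the records at all other labels, and apply (c). This proves the middle inequality.

Third, let $\mathsf D'$ be the context $\mathsf D_{j',b'}$ of the copy. Let $\mathsf F'$ be the variable of fact (b) for the view $\mathbf G'$. Since $j$ is in the very weak part of $\mathcal J_{j'}$, the context $\mathsf D'$ is a function of $\mathsf F'$. Therefore
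$$\begin{aligned}mB\,\Gamma(\mathbf G')&=I(\tilde{\mathbf U};\tilde{\mathbf Y}_{\mathbf G'},\mathsf F'|\Theta)\\&\ge I(\tilde{\mathbf U};\tilde{\mathbf Y}_{\mathbf G'}|\mathsf D',\Theta)\\&\ge\sum_iI(\tilde{\mathbf U}_i;\tilde Y_i|\mathsf D',\Theta)\\&=mB\,\mathbb E\,I_{\beta_j^{\mathsf D'},\theta}(U_{A'};Y_j|U_j).\end{aligned}\tag{19}$$
The first line uses (b). The third uses the independence of the entries $\tilde{\mathbf U}_i$ given $(\mathsf D',\Theta)$.

For a uniform active block $b'$, rounding $\beta_j^{\mathsf D'}$ gives $\theta'_j$. Thus (17)–(19) prove (16), and the proof of (8) is complete.

Finally, suppose that $B=1$ and $|\mathcal J_j|\le1$ for all $j$. Then the components $Q_j$ of $Q$ are independent, and each concerns at most one user. For $k\in\mathcal J_j$, replace $U_k$ by $(U_k,Q_j)$, and drop $Q$. The pairs $(U_k,X_k)$ are now independent. The entropy on the right of (7) is unchanged, and that on the right of (8) cannot decrease. This proves the claim about $\mathcal H_0$. ∎

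### B. Proof of Theorem 3

Let $\bar{\boldsymbol r}$ satisfy (3), and choose rates with $r_k<\bar r_k$ or $r_k=0$. Fix a time-sharing sequence that is constant on each segment and whose type tends to $P_Q$. User $k$ draws cloud centers from $P_{U_k|Q}$ at rate $\min\{\rho_k,r_k\}$. It draws satellites from $P_{X_k|U_kQ}$ at the remaining rate. This code is $L$-exchangeable.

A receiver $j$ with $r_j>0$ looks for the unique message of its user that is jointly typical with the output and with some cloud centers of its interferers, as in [4]. Consider a wrong candidate, and let $S$ be the set of interferers whose cloud indices are wrong.

If the candidate's own cloud index is wrong, the packing lemma [21] requires (4) with strict inequality for the rates used. If only its satellite index is wrong, which is possible only when $r_j>\rho_j$, it requires (5) with strict inequality. Both hold because $r_j<\bar r_j$. By symmetry, the error probability is the same for all messages. Taking one code per user proves $\mathcal H\subseteq\mathcal C_L$. With $Q$ constant, the same construction proves $\mathcal H_0\subseteq\mathcal C_{\rm slot}$.

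Now let $\boldsymbol r^{(1)},\dots,\boldsymbol r^{(n)}$ be interior points of $\mathcal H$. For a small $\delta>0$, construct the $i$th code of each user $k$ as above, at rate $r_k^{(i)}+\delta$. Map its actual messages, of rate $r_k^{(i)}$, into this larger message set by an independent uniform injection. Let $\mathcal R=\{(i,\dots,i):1\le i\le n\}$.

Each receiver runs the $n$ decoders of the larger codes, none of which uses the injections. It accepts a candidate if the candidate lies in the range of the corresponding injection. It outputs the accepted candidate if there is exactly one, and reports a collision otherwise.

For every $\boldsymbol g$, the probability of accepting some wrong candidate is $O(ne^{-N\delta})$. For $\boldsymbol g\in\mathcal R$, the correct candidate is found and accepted with probability tending to one. Hence $\mathcal R$ is achievable. ∎
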